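\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Rate-Leakage Region for Scalar Gaussian Source Coding with an Access Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a memoryless scalar Gaussian source whose compressed version is made public, and users who hold jointly Gaussian side information. Each authorized set of users must estimate the source within a given mean square error, and the other sets should learn as little as possible. ZivariFard and Chou determined the rate-leakage region of this problem. This paper gives a short, self-contained proof of their theorem. The main step is a two-sided inequality, valid at every blocklength: the leakage of any encoder that meets the distortion constraint is at least the claimed optimum, and exceeds it by at most the excess of the rate over the Wyner-Ziv rate. Both sides follow from linear estimation and the maximum entropy property of the Gaussian distribution. The inequality gives the converse, and it reduces the achievability to source coding with one decoder and no secrecy constraint.
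\end{abstract}

\section{Introduction}
When private data are compressed and placed in a public database, what a group of users can recover depends on what its members already know. Side information lowers the storage rate needed by the groups that are entitled to the data, but it also helps the groups that are not. As in secret sharing, an access structure specifies which groups are of which kind.

\subsection{Problem overview}
ZivariFard and Chou \cite[Theorem~1]{ZC} found all achievable pairs of storage rate and leakage rate for a scalar Gaussian source, jointly Gaussian side information, mean square distortion, and an arbitrary access structure. The answer involves only the least informed authorized set and the best informed unauthorized set, and its form depends on which of the two is better informed. In this paper, we reprove the whole theorem, including both regimes and the boundary of the region.

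\subsection{Novelties and main challenges}
The difficult regime is the one in which an unauthorized set is the better informed. We view such a set as holding the observation of the least informed authorized set, together with one more noisy observation of the source. The distortion constraint then controls the value of the extra observation from both sides.
\begin{itemize}
\item The converse in \cite{ZC} starts from a single-letter outer region with two auxiliary random variables, and uses Fisher information to show that Gaussian auxiliaries are optimal. Here, the unauthorized set computes the authorized estimate and corrects it linearly with the extra observation. The accuracy of the result forces the claimed leakage. No single-letterization or auxiliary random variable is needed.
\item The achievability in \cite{ZC} analyzes the leakage of a two-layer code for discrete sources, and then passes to Gaussian sources by quantization. Here, we note that the extra observation is a Gaussian channel whose input is the authorized estimation error. It therefore reveals at most the capacity of that channel. This bound is tight and does not depend on how the code is built.
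\end{itemize}
The only coding result needed is the classical Gaussian Wyner-Ziv achievability, which we also prove.

\subsection{Related works}
Source coding with side information at the decoder is due to Wyner and Ziv \cite{WZ}, and the Gaussian case is treated in \cite{Wyner}. Villard and Piantanida \cite{VP} obtained a single-letter region in the presence of an eavesdropper. Ekrem and Ulukus \cite{EU} derived from it an outer region for vector Gaussian sources, by channel enhancement. They also noted that the two extreme choices of auxiliaries, which are the ones used in \cite{ZC}, reduce the scheme of \cite{VP} to Wyner-Ziv coding. Thus, the use of such codes is not new here. What differs is that we deduce their leakage from their rate and distortion alone. G\"unl\"u \emph{et al.} \cite{Gunlu} studied a Gaussian remote source with a better informed eavesdropper, through a single-letter region and the conditional entropy power inequality.

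Our ingredients have earlier sources. The reduction to scalar side information is the sufficient statistic step of \cite{ZC}. Splitting a Gaussian observation into a weaker one and an increment is the incremental channel of Guo, Shamai, and Verd\'u \cite{GSV}. Our linear correction is the usual Kalman update. The error bound that it gives is a conditional form of a known monotonicity \cite[Theorem~1]{RP}, closely tied to the single-crossing property \cite{GWSV}. For channel codes, the idea that performance at one signal-to-noise ratio constrains the mutual information at the others is developed in \cite{BS,BSPS}. The appendix is a standard spherical code argument, of the kind used in \cite{Sakrison} and, with side information, in \cite{LMW}.

\subsection{Paper Organization}
Sections~\ref{sec:notation} and \ref{sec:problem} set up the notation and the model. Section~\ref{sec:results} states the region and the two-sided inequality. The inequality is proved in Section~\ref{sec:sandwich}, and the region is deduced from it in Section~\ref{sec:region}. Section~\ref{sec:conclusion} concludes.

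\section{Notation}\label{sec:notation}
Logarithms are in base $2$. We write $[x]^+\triangleq\max\{x,0\}$ and
\[
C(x)\triangleq\tfrac12\log(1+x).
\]
The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Entropy, differential entropy, and mutual information are $H$, $h$, and $I$. A standard Gaussian vector has zero mean and identity covariance.

\section{Problem Statement}\label{sec:problem}
Let $\calL\triangleq\{1,\dots,L\}$ be the set of users. Let $(X,Y_1,\dots,Y_L)$ be a zero-mean Gaussian vector with non-singular covariance, and let $\sigma_X^2$ be the variance of $X$. From $n$ independent copies of this vector, the encoder observes $X^n$, and a set $\calS\subseteq\calL$ observes $\mathbf Y_\calS^n$, where $\mathbf Y_\calS\triangleq(Y_\ell)_{\ell\in\calS}$. The access structure $\bbA\subseteq2^\calL$ is closed under taking supersets, and $\bbB\triangleq2^\calL\setminus\bbA$. Both families are non-empty, so that the extrema below are defined.

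\begin{definition}
A $(2^{nR},n)$ code consists of an encoder $f:\bbR^n\to\{1,\dots,\lceil2^{nR}\rceil\}$, whose output $M\triangleq f(X^n)$ is public, and, for each $\calA\in\bbA$, a decoder that maps $(M,\mathbf Y_\calA^n)$ to an estimate $\hat X^n(\calA)$.
\end{definition}

\begin{definition}
For $D>0$, the rate-leakage region $\calR(D,\bbA)$ is the set of non-negative pairs $(R,\Delta)$ for which some sequence of $(2^{nR},n)$ codes satisfies
\begin{subequations}
\begin{align}
\max_{\calA\in\bbA}\ \limsup_{n\to\infty}\ \frac1n\bbE\|X^n-\hat X^n(\calA)\|^2&\le D,\label{eq:dist}\\
\max_{\calB\in\bbB}\ \lim_{n\to\infty}\ \frac1nI(X^n;M,\mathbf Y_\calB^n)&\le\Delta.\label{eq:leak}
\end{align}
\end{subequations}
\end{definition}

The conditional mean is the best decoder, so a code is specified by its encoder.

For $\calS\neq\emptyset$, regress $\mathbf Y_\calS$ on $X$ and whiten the residual. After this invertible linear map, which affects neither \eqref{eq:dist} nor \eqref{eq:leak}, we have
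\begin{equation}\label{eq:model}
\mathbf Y_\calS=\mathbf h_\calS X+\mathbf N_\calS,
\end{equation}
where $\mathbf N_\calS$ is standard Gaussian and independent of $X$. The signal-to-noise ratio of $\calS$ is $s_\calS\triangleq\sigma_X^2\|\mathbf h_\calS\|^2$, with $s_\emptyset\triangleq0$. Define
\[
a\triangleq\min_{\calA\in\bbA}s_\calA,\qquad b\triangleq\max_{\calB\in\bbB}s_\calB.
\]
In \cite{ZC}, each coordinate of \eqref{eq:model} is further divided by its gain, which produces a diagonal noise covariance $\boldsymbol\Sigma_\calS$ with $\tr(\boldsymbol\Sigma_\calS^{-1})=\|\mathbf h_\calS\|^2$. In that notation, $a=\sigma_X^2\tr(\boldsymbol\Sigma_{\calA^\star}^{-1})$ and $b=\sigma_X^2\tr(\boldsymbol\Sigma_{\calB^\star}^{-1})$.

\section{Main Results}\label{sec:results}
\subsection{Results for General Access Structures}
\begin{theorem}[{ZivariFard and Chou \cite[Theorem~1]{ZC}}]\label{thm:region}
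In the model of Section~\ref{sec:problem}, for every $D>0$, the region $\calR(D,\bbA)$ consists of the pairs $(R,\Delta)$ such that
\begin{align*}
R&\ge\left[\frac12\log\frac{\sigma_X^2}{D}-\frac12\log(1+a)\right]^+,\\
\Delta&\ge\begin{cases}
\displaystyle\left[\frac12\log\frac{\sigma_X^2}{D}-\frac12\log(1+a)\right]^++\frac12\log(1+b)&\text{when }a\ge b,\\[3mm]
\displaystyle\frac12\log\left(\left[\frac{\sigma_X^2}{D}-(1+a)\right]^++1+b\right)&\text{when }a\le b.
\end{cases}
\end{align*}
\end{theorem}

Replacing $(X,D)$ by $(X/\sigma_X,D/\sigma_X^2)$ leaves $a$, $b$, and the region unchanged. Hence, \emph{from now on, $\sigma_X^2=1$}. For $s,t\ge0$, define
\[
r_t\triangleq C(a+t)-C(a),\qquad
G_t(s)\triangleq\begin{cases}C(s)+r_t&\text{when }s\le a,\\ C(s+t)&\text{when }s\ge a.\end{cases}
\]
The two expressions agree at $s=a$, and $G_t(s)$ is increasing in $s$ and continuous in $t$. The inequalities of Theorem~\ref{thm:region} become
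\begin{equation}\label{eq:goal}
R\ge r_\theta,\qquad\Delta\ge G_\theta(b),\qquad\text{where }\theta\triangleq[D^{-1}-1-a]^+.
\end{equation}

\subsection{Results for an Arbitrary Encoder}
For $s\ge0$, let $Z_s^n\triangleq\sqrt s\,X^n+N^n$, where $N^n$ is standard Gaussian and independent of $X^n$. For a given $M=f(X^n)$, the distortion and the leakage at signal-to-noise ratio $s$ are
\[
\mmse(s)\triangleq\frac1n\bbE\big\|X^n-\bbE[X^n|M,Z_s^n]\big\|^2,\qquad
\Lambda(s)\triangleq\frac1nI(X^n;M,Z_s^n).
\]

\begin{theorem}\label{thm:sandwich}
Let $n\ge1$, let $M$ be a function of the standard Gaussian vector $X^n$ with finitely many values, and let $t\ge0$ satisfy $\mmse(a)\le1/(1+a+t)$. Then, for every $s\ge0$,
\begin{equation}\label{eq:sandwich}
0\le\Lambda(s)-G_t(s)\le\frac1nH(M)-r_t.
\end{equation}
\end{theorem}

Theorem~\ref{thm:sandwich} is proved in Section~\ref{sec:sandwich}, and Theorem~\ref{thm:region} in Section~\ref{sec:region}.

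\section{Proof of Theorem~\ref{thm:sandwich}}\label{sec:sandwich}
We use two textbook facts \cite[Chapters~8 and 9]{CT}. First, since $I(X^n;Z_s^n)=nC(s)$ and $M$ is a function of $X^n$, the chain rule gives
\begin{equation}\label{eq:chain}
\Lambda(s)=C(s)+\frac1nH(M|Z_s^n).
\end{equation}
Second, for a random vector $V^n$, an observation $T$, and a function $\phi$,
\begin{equation}\label{eq:maxent}
\frac1n\bbE\|V^n-\phi(T)\|^2\le v\quad\Longrightarrow\quad h(V^n|T)\le\frac n2\log(2\pi ev),
\end{equation}
because $h(V^n|T)\le h(V^n-\phi(T))$ and a white Gaussian vector maximizes entropy under a power constraint.

\subsection{Conversion to a Scalar Problem}
\begin{lemma}\label{lem:scalar}
Let $\mathbf Y_i=\mathbf hX_i+\mathbf N_i$ for $1\le i\le n$, where the $\mathbf N_i$ are standard Gaussian vectors, independent of each other and of $X^n$. If $s=\|\mathbf h\|^2$, then $\mmse(s)$, $\Lambda(s)$, and $H(M|Z_s^n)$ are unchanged when $Z_s^n$ is replaced by $\mathbf Y^n$. Moreover, $\mmse(s)$ and $H(M|Z_s^n)$ are non-increasing in $s$.
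\end{lemma}
\begin{proof}
Apply to each $\mathbf Y_i$ an orthogonal matrix that maps $\mathbf h$ to $(\sqrt s,0,\dots,0)$. The first coordinates have the same joint law with $X^n$ as $Z_s^n$. The other coordinates are independent of the first ones and of $X^n$ jointly, so they can be dropped. In particular, with $\mathbf h=(\sqrt{s'},\sqrt{s-s'})$ and $s'\le s$, observing $Z_s^n$ is equivalent to observing $Z_{s'}^n$ and one more vector. This gives the monotonicity.
\end{proof}

\subsection{When the Side Information Is Better: $s\ge a$}\label{subsec:better}
Set $u\triangleq s-a$ and $d\triangleq1/(1+a+t)$. Let
\[
T\triangleq(M,Z_a^n),\qquad\hat X^n\triangleq\bbE[X^n|T],\qquad E^n\triangleq X^n-\hat X^n,
\]
so that $\bbE\|E^n\|^2\le nd$. The extra observation is $W^n\triangleq\sqrt u\,X^n+\tilde N^n$, where $\tilde N^n$ is standard Gaussian and independent of $(X^n,T)$, hence of $E^n$. Lemma~\ref{lem:scalar} with $\mathbf h=(\sqrt a,\sqrt u)$ gives $n\Lambda(s)=I(X^n;T,W^n)$. Both bounds come from the identity
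\begin{equation}\label{eq:innov}
W^n-\sqrt u\,\hat X^n=\sqrt u\,E^n+\tilde N^n.
\end{equation}

\emph{Lower bound.} From $(T,W^n)$, estimate $X^n$ by
\[
\hat X^n+\frac{d\sqrt u}{1+ud}\big(W^n-\sqrt u\,\hat X^n\big).
\]
By \eqref{eq:innov}, the error is $(E^n-d\sqrt u\,\tilde N^n)/(1+ud)$. Its mean square per symbol is at most
\[
\frac{d+ud^2}{(1+ud)^2}=\frac{d}{1+ud}=\frac1{1+s+t}.
\]
Since $h(X^n)=\frac n2\log(2\pi e)$, \eqref{eq:maxent} gives
\[
n\Lambda(s)=h(X^n)-h(X^n|T,W^n)\ge nC(s+t)=nG_t(s).
\]

\emph{Upper bound.} We have
\begin{align*}
n\Lambda(s)&\overset{(a)}{=}n\Lambda(a)+h(W^n|T)-h(\tilde N^n)\\
&\overset{(b)}{\le}nC(a)+H(M)+nC(ud)\\
&\overset{(c)}{=}nG_t(s)+H(M)-nr_t,
\end{align*}
where
\begin{itemize}
\item[$(a)$] is the chain rule for $I(X^n;T,W^n)$;
\item[$(b)$] follows from \eqref{eq:chain} and \eqref{eq:maxent}, as the vector in \eqref{eq:innov} has mean square at most $1+ud$ per symbol;
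\item[$(c)$] follows from $C(ud)=C(s+t)-C(a+t)$.
\end{itemize}

\subsection{When the Side Information Is Worse: $s\le a$}
By \eqref{eq:chain}, the lower bound of Section~\ref{subsec:better} at the point $a$ says that $H(M|Z_a^n)\ge nr_t$. Then, by Lemma~\ref{lem:scalar},
\[
nr_t\le H(M|Z_a^n)\le H(M|Z_s^n)\le H(M).
\]
Substituting in \eqref{eq:chain} gives \eqref{eq:sandwich}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:region}}\label{sec:region}
Consider a sequence of $(2^{nR},n)$ codes, with associated functions $\mmse_n$ and $\Lambda_n$. By \eqref{eq:model} and Lemma~\ref{lem:scalar}, a set $\calS$ has distortion $\mmse_n(s_\calS)$ and leakage $\Lambda_n(s_\calS)$. This includes $\calS=\emptyset$, because $Z_0^n$ is pure noise. By monotonicity, the largest distortion of an authorized set is $\mmse_n(a)$. Ignoring $M$ shows that $\mmse_n(a)\le1/(1+a)$. Hence, \eqref{eq:dist} is equivalent to
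\begin{equation}\label{eq:dist2}
\limsup_{n\to\infty}\ \mmse_n(a)\le\min\Big\{D,\frac1{1+a}\Big\}=\frac1{1+a+\theta}.
\end{equation}

Suppose that \eqref{eq:dist2} holds. Let $t_n$ be the largest $t\in[0,\theta]$ with $\mmse_n(a)\le1/(1+a+t)$, so that $t_n\to\theta$. Theorem~\ref{thm:sandwich} with $t=t_n$, together with $H(M)\le nR+1$, gives, for every $s\ge0$,
\begin{equation}\label{eq:limit}
G_\theta(s)\le\liminf_{n\to\infty}\Lambda_n(s)\le\limsup_{n\to\infty}\Lambda_n(s)\le G_\theta(s)+R-r_\theta.
\end{equation}

\subsection{Converse}
Let $(R,\Delta)\in\calR(D,\bbA)$. Comparing the two ends of \eqref{eq:limit} gives $R\ge r_\theta$. The first inequality of \eqref{eq:limit} at $s=b$ gives $\Delta\ge G_\theta(b)$. This is \eqref{eq:goal}.

\subsection{Achievability}
The next lemma is the direct part of the Gaussian Wyner-Ziv theorem \cite{WZ,Wyner}. It concerns one decoder and no leakage constraint. The appendix gives a proof.

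\begin{lemma}\label{lem:WZ}
For all $a,\theta\ge0$, there are encoders $f_n:\bbR^n\to\{1,\dots,\lceil2^{nr_\theta}\rceil\}$ with $\limsup_{n\to\infty}\mmse_n(a)\le1/(1+a+\theta)$.
\end{lemma}

These encoders satisfy \eqref{eq:dist2}, and hence \eqref{eq:dist}. By \eqref{eq:limit} with $R=r_\theta$, the leakage to each $\calB\in\bbB$ converges to $G_\theta(s_\calB)\le G_\theta(b)$. The same encoders, with some indices left unused, have any rate $R\ge r_\theta$. Therefore, every pair that satisfies \eqref{eq:goal} is in $\calR(D,\bbA)$.\hfill$\square$

\begin{remark}[Rate-optimal codes are leakage-optimal]
By \eqref{eq:limit}, every sequence of codes of rate $r_\theta$ that satisfies \eqref{eq:dist} has limiting leakage $G_\theta(s_\calS)$ to each set $\calS$, and no sequence that satisfies \eqref{eq:dist} leaks less to $\calS$. This is a property of the scalar Gaussian model. For vector Gaussian sources, Wyner-Ziv coding can be suboptimal \cite[Example~2]{EU}.
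\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a scalar Gaussian source with jointly Gaussian side information, the mean square error of an encoder at one decoder determines its leakage to every set of users, up to the excess of its rate over the Wyner-Ziv rate. The region of \cite{ZC} follows from this fact and the existence of Wyner-Ziv codes. The argument relies on the total ordering of the observations by signal-to-noise ratio, and we make no claim for vector sources.

\appendix[Proof of Lemma~\ref{lem:WZ}]
If $\theta=0$, a constant encoder suffices. Otherwise, fix $t\in(0,\theta)$ and let $K\triangleq\lceil2^{nr_\theta}\rceil$. We construct a random code with $K$ messages whose average distortion is at most $1/(1+a+t)+o(1)$. The infimum of $\mmse_n(a)$ over deterministic encoders with $K$ messages then obeys the same bound. This infimum does not depend on $t$, so letting $t\uparrow\theta$ and choosing $f_n$ within $1/n$ of it proves the lemma.

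Write $Z^n\triangleq\sqrt a\,X^n+N^n$, and let $o_P(1)$ denote a term that tends to zero in probability. If $U$ is uniform on the unit sphere of $\bbR^n$ and $x\ne0$, then $\langle U,x\rangle/\|x\|$ has density proportional to $(1-v^2)^{(n-3)/2}$ on $(-1,1)$. This gives the usual spherical cap estimate \cite{Shannon}: for fixed $\tau\in(-1,1)$,
\begin{equation}\label{eq:cap}
\bbP\{\langle U,x\rangle\ge\tau\|x\|\}=2^{-nc(\tau)+o(n)},\qquad c(\tau)\triangleq-\tfrac12\log\big(1-([\tau]^+)^2\big),
\end{equation}
and the probability does not depend on $x$. Let $\rho\triangleq\sqrt{t/(1+t)}$ and $\gamma\triangleq\sqrt{a/(1+a)}$. Then $c(\rho)-c(\rho\gamma)=r_t<r_\theta$. By continuity, we can fix $\tau\in(-1,\rho\gamma)$ and $Q$ such that
\[
c(\rho)<Q<r_\theta+c(\tau).
\]

\emph{1) Codebook, encoding, and decoding.} For $1\le j\le\lceil2^{nQ}\rceil$, draw a uniform unit vector $U_j$ and a uniform label $B_j\in\{1,\dots,K\}$, all independent of each other and of $(X^n,N^n)$. The encoder finds the index $J$ that maximizes $\langle U_j,X^n\rangle$ and outputs $M=B_J$. The decoder finds the index $\hat J$ that maximizes $\langle U_j,Z^n\rangle$ among those with $B_j=M$. Ties go to the smallest index. The estimate is
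\[
\hat X^n\triangleq\frac{\sqrt{nt(1+t)}\,U_{\hat J}+\sqrt a\,Z^n}{1+a+t}.
\]

\emph{2) Error analysis.} By \eqref{eq:cap},
\begin{equation}\label{eq:cover}
\bbP\{\langle U_J,X^n\rangle<\rho\|X^n\|\}\le\exp\big(-2^{n(Q-c(\rho))+o(n)}\big)\to0.
\end{equation}
Since $N^n$ is independent of $(X^n,U_J)$, we have, in probability,
\begin{equation}\label{eq:lln}
\frac{\|X^n\|^2}{n}\to1,\qquad\frac{\|N^n\|^2}{n}\to1,\qquad\frac{\langle X^n,N^n\rangle}{n}\to0,\qquad\frac{\langle U_J,N^n\rangle}{\sqrt n}\to0.
\end{equation}
Hence, $\langle U_J,Z^n\rangle/\|Z^n\|\ge\rho\gamma-o_P(1)$, which exceeds $\tau$ with probability tending to one. The labels are independent of $(J,Z^n,(U_j)_j)$. By the union bound and \eqref{eq:cap}, the probability that some $j\ne J$ has both $B_j=B_J$ and $\langle U_j,Z^n\rangle\ge\tau\|Z^n\|$ is therefore at most
\[
\lceil2^{nQ}\rceil\,K^{-1}\,2^{-nc(\tau)+o(n)}\to0.
\]
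Thus, $\bbP\{\hat J\ne J\}\to0$.

\emph{3) Expected distortion.} By the definition of $\hat X^n$,
\begin{equation}\label{eq:error}
(1+a+t)(X^n-\hat X^n)=(1+t)X^n-\sqrt{nt(1+t)}\,U_{\hat J}-\sqrt a\,N^n.
\end{equation}
By \eqref{eq:cover}, \eqref{eq:lln}, $\bbP\{\hat J\ne J\}\to0$, and $\rho\sqrt{t(1+t)}=t$, the squared norm of the right-hand side, divided by $n$, is at most
\[
(1+t)^2+t(1+t)+a-2t(1+t)+o_P(1)=1+a+t+o_P(1).
\]
Hence, $\frac1n\|X^n-\hat X^n\|^2\le1/(1+a+t)+o_P(1)$. Since $\|U_{\hat J}\|=1$, \eqref{eq:error} also shows that $\frac1n\|X^n-\hat X^n\|^2$ has a second moment bounded in $n$. These variables are thus uniformly integrable, and their expectation is at most $1/(1+a+t)+o(1)$.\hfill$\square$

\end{document}
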